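\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gapmin}{\mathrm{gap}_{\min}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\lst}{\ell_\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qu}{\overline{Q}}
\newcommand{\Vu}{\overline{V}}
\newcommand{\Ql}{\underline{Q}}
\newcommand{\Vl}{\underline{V}}
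\newcommand{\Bh}{\widehat{B}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\nested}{\textsc{NestedVI}}
\newcommand{\superv}{\textsc{SuperVIsed.C}}

\title{Corruption-robust episodic reinforcement learning\\ via nested subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret guarantees of Lykouris, Simchowitz, Slivkins, and Sun for episodic reinforcement learning when an unknown number of episodes have corrupted rewards and transitions. Their approach combines optimism with action elimination. We show that optimism is enough, provided that it is run on nested random subsamples of the data. Three elementary lemmas then yield the worst-case and gap-dependent bounds for tabular MDPs, as well as the bound for linear MDPs, with no loss in any parameter and with smaller powers of the horizon. The tabular proof needs no outside result beyond the maximal inequality for nonnegative supermartingales. The same tools also prove the tabular bound for the original algorithm.
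\end{abstract}

\section{Introduction}

In episodic reinforcement learning (RL), a learner interacts with an unknown Markov decision process (MDP) for $K$ episodes of $H$ steps each, and sees only its own trajectories. Lykouris, Simchowitz, Slivkins, and Sun \cite{LSSS25} asked what can be learned when an adversary replaces the MDP in $C$ of the episodes and the learner is not told $C$. With $S$ states, $A$ actions, and $T=KH$ steps, their main theorem gives an efficient algorithm with regret
\[
\mathrm{poly}(H)\cdot\widetilde O\Big(C\min\{\sqrt{SAT},\,G\}+CS^2A+C^2SA\Big),
\]
where $C\ge1$ and $G$ is a sum of inverse state-action gaps. They also prove a $\sqrt T$ bound for linear MDPs.

The obstacle is that corruption can make an optimistic learner underestimate a good action. The learner then stops playing that action and never sees the data that would correct the error. In \cite{LSSS25}, robust learners prevent this by eliminating actions on behalf of fragile ones. This takes lower confidence bounds, nested active sets, and two model estimates per learner. The tabular analysis occupies Sections 4--5 and Appendices C--E of that paper, and includes a two-stage clipping argument along fictitious trajectories.

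\subsection{Our contribution}

We prove both the tabular and the linear guarantee, in the same model and in slightly stronger form (Theorems~\ref{thm:tab} and~\ref{thm:lin}). The proof uses a simpler algorithm. It draws a \emph{layer} $\ell$ with probability about $2^{-\ell}$, and follows ordinary optimistic value iteration on the data gathered by layers $\ell$ and above. At each step, it redraws the layer with probability $1/H$.

\xhdr{Our techniques.}
Layer $\lst\approx\log_2C$ sees little corruption, so it stays optimistic and has small regret. A lower layer may overestimate or underestimate the optimal value. Overestimation is paid for by the layer's own visits, as usual. Underestimation is at most the regret of \emph{any} comparison policy plus the layer's estimation errors along that policy. We compare with the policy of layer $\lst$. Every sample of that layer is also given to the lower layers, so their errors along its policy shrink at least as fast as its own. Nothing has to be detected or eliminated.

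We also track the two signs of the error in the value function separately, rather than working with Bellman errors. Each sign obeys a linear recursion that absorbs the second-order estimation error. The gap-dependent bound then costs a single stopping-time argument.

\xhdr{Other results.}
The theorems of \cite{LSSS25} are stated for a particular algorithm, \superv. Appendix~\ref{app:orig} uses our lemmas to prove the tabular theorem for that algorithm too. The main text does not depend on the appendix. We prove the linear bound only for the new algorithm.

\subsection{Related work}

\xhdr{Adversarial corruptions.}
Geometric sampling of layers is due to Lykouris, Mirrokni, and Paes Leme \cite{LMPL18}. From \cite{LSSS25} we keep the enlarged tabular bonus and the idea of switching layers inside an episode. In these works, and in \cite{KLPS23,GMSS23}, robust layers pass conclusions downward, such as eliminated actions, cuts, or orderings. Golrezaei, Manshadi, Schneider, and Sekar \cite{GMSS23} also pass samples upward. Bogunovic, Krause, and Scarlett \cite{BKS20} use optimistic layers linked through upper and lower confidence bounds. Here the only link is that samples are passed downward.

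\xhdr{Optimism in reinforcement learning.}
Our base learners are those of Azar, Osband, and Munos \cite{AOM17} and of Jin, Yang, Wang, and Jordan \cite{JYWJ20}. The factor $1+1/H$ in our recursions comes from the former, and the covering argument for linear MDPs from the latter. Discarding errors below a gap-dependent threshold is due to Simchowitz and Jamieson \cite{SJ19}. Lemma~\ref{lem:own} adapts the version of Dann, Marinov, Mohri, and Zimmert \cite{DMMZ21}, which charges the thresholds from the first suboptimal action onward, to learners that need not be optimistic. Paying a factor $1/q$ for being optimistic with probability $q$ is familiar from Thompson sampling \cite{AL17}.

\xhdr{Subsequent work on the model.}
Chen, Du, and Jamieson \cite{CDJ21} obtain an additive $C^2$ with an inefficient algorithm. Wei, Dann, and Zimmert \cite{WDZ22} use model selection to obtain an additive $C$ for tabular MDPs and an efficient $\sqrt{CT}$ rate for linear MDPs. These bounds are better than ours in $C$. However, the logarithmic bounds of both papers use the gap between the two best policies, which can be far smaller than every positive state-action gap. They therefore do not imply the tabular theorem of \cite{LSSS25}. The state-action gap bound of Jin et al.\ \cite{JLR23} requires the amount of transition corruption to be known, and the recent work of Li, Tsuchiya, and Yamanishi \cite{LTY26} corrupts only the losses. We know of no earlier proof of the full tabular theorem other than the original one.

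\section{Preliminaries and main results}

\xhdr{Model with adversarial corruptions.}
The \emph{nominal} MDP $\mathcal M$ has state space $\X$, a set $\A$ of $A$ actions, an initial distribution, mean rewards $r(x,a)$, and transitions $p(\cdot\mid x,a)$. Before episode $k$, the learner commits to a distribution $\boldsymbol\pi_k$ over deterministic Markov policies. The adversary sees $\boldsymbol\pi_k$ and the past, but not the learner's coins for this episode. It either keeps $\mathcal M_k=\mathcal M$ or \emph{corrupts} the episode by choosing an arbitrary, possibly step-dependent, MDP $\mathcal M_k$. The learner observes the transitions $(x_h,a_h,R_h,x_{h+1})$ for $h\in[H]$. All rewards lie in $[0,1]$. Writing $V^{\mathcal M,\pi}$ for the expected total reward,
\[
\Reg=\sum_{k=1}^K\Big(\max_\pi V^{\mathcal M_k,\pi}-V^{\mathcal M_k,\boldsymbol\pi_k}\Big).
\]
Let $C$ be the number of corrupted episodes, or $1$ if there are none. It is a random variable. Let $C_k\le C$ be the number of corrupted episodes before episode $k$.

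\xhdr{Values and gaps.}
For $V:\X\to\R$, write $pV(x,a)=\E_{x'\sim p(\cdot\mid x,a)}V(x')$ and $BV=r+pV$. The optimal nominal values are given by $V^\star_{H+1}=0$, $Q^\star_h=BV^\star_{h+1}$, and $V^\star_h(x)=\max_aQ^\star_h(x,a)$. Let
\[
\gap_h(x,a)=V^\star_h(x)-Q^\star_h(x,a),\qquad \gap(x,a)=\min_h\gap_h(x,a).
\]
By telescoping, the regret of a policy in $\mathcal M$ is $\E\sum_h\gap_h(x_h,a_h)$. If all gaps vanish then $\Reg\le CH$, so assume they do not. As in \cite{SJ19} and in the proofs of \cite{LSSS25}, let $\gapmin$ be the infimum of the positive values of $\gap_h(x,a)$. In the \emph{tabular} setting $|\X|=S$, and the gap complexity is
\[
G=\sum_{(x,a):\,\gap(x,a)>0}\frac{H}{\gap(x,a)}+\sum_{(x,a):\,\gap(x,a)=0}\frac{H^2}{\gapmin}.
\]

\xhdr{Main results.}
Throughout, $T\ge2$, $\delta\in(0,1/2)$, and $\lesssim$ hides absolute constants. With $\iota=\ln(HSAT/\delta)$, the tabular bound of \cite{LSSS25} is
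\begin{equation}\label{eq:target}
\min\big\{CH^3\ln^2(T)\sqrt{SAT\iota},\ CH^4G\iota^3\big\}+H^6A\big(S^2C\iota^3+SC^2\ln^2T\big).
\end{equation}
Their bound for linear MDPs of dimension $d$ (defined in Section~\ref{sec:lin}) is
\begin{equation}\label{eq:targetlin}
CH^4\sqrt{(d^3+dA)T}\,\ln^3(TAd/\delta)+C^2H^5\sqrt{dT}\,\ln^2(T/\delta).
\end{equation}
Our algorithm \nested{} runs in polynomial time and knows neither $C$ nor the gaps.

\begin{theorem}[Tabular MDPs]\label{thm:tab}
Let $L=\ln(16S^2AT^3/\delta)$. With probability at least $1-\delta$, \nested{} satisfies
\[
\Reg\lesssim(CH+\ln T)\,\Gamma,\qquad\text{where}\quad
\Gamma=H\min\{\sqrt{SATL},\,GL\}+H^2SA(C+SL)\ln T.
\]
\end{theorem}

\begin{theorem}[Linear MDPs]\label{thm:lin}
Let $L=\ln(16dT/\delta)$. With probability at least $1-\delta$, \nested{} satisfies
\[
\Reg\lesssim(CH+\ln T)\,H^2\big(dL+\sqrt{C\ln T}\big)\sqrt{dT}.
\]
\end{theorem}

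Since $CH+\ln T\lesssim CH\ln T$, these imply \eqref{eq:target} and \eqref{eq:targetlin} term by term.

\section{The algorithm: \nested}

\xhdr{Layers and data.}
The layers are $0,\dots,m$, where $m=\lceil\log_2K\rceil$, so there are at most $T$ of them. Let $q$ be the distribution on layers with $\sum_{j\ge\ell}q_j=2^{-\ell}$ for each $\ell$. Layer $\ell$ holds a data set $\data_\ell$ of transitions, initially empty. The data set determines an estimate $\Bh$ of the operator $B$ and a bonus $b$, specified in Sections~\ref{sec:tab} and~\ref{sec:lin}. All layers use the same formulas.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{\nested.} In each episode:
\begin{enumerate}[itemsep=2pt,topsep=4pt]
\item For each layer $\ell$, form $\Bh$ and $b$ from $\data_\ell$. Set $\Vu_{\ell,H+1}=0$ and, for $h=H,\dots,1$,
\[
\Qu_{\ell,h}=\big[\Bh\Vu_{\ell,h+1}+b\big]_0^H,\qquad \Vu_{\ell,h}(x)=\max_a\Qu_{\ell,h}(x,a),
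\]
where $[\cdot]_0^H$ truncates to $[0,H]$. Let $\pi_{\ell,h}(x)$ be a maximizing action.
\item Draw $\ell_1\sim q$. For $h=2,\dots,H$, with probability $1/H$ make a fresh draw $\ell_h\sim q$, and otherwise set $\ell_h=\ell_{h-1}$.
\item At step $h$, play $a_h=\pi_{\ell_h,h}(x_h)$.
\item After the episode, add the transition of each step $h$ to $\data_0,\dots,\data_{\ell_h}$.
\end{enumerate}
\end{minipage}}
\end{center}

Thus $\data_0\supseteq\data_1\supseteq\dots\supseteq\data_m$, and every $\ell_h$ has law $q$. For the analysis only, let $\lst=\lceil\log_2C\rceil$. Then $\lst\le m$ and $q_{\lst}\ge2^{-\lst-1}\ge1/(4C)$.

\section{The analytical framework}

\subsection{Admissible errors}

Fix an episode. Let $D^+_{\ell,h}=(\Vu_{\ell,h}-V^\star_h)_+$ and $D^-_{\ell,h}=(V^\star_h-\Vu_{\ell,h})_+$ be the amounts by which layer $\ell$ overestimates and underestimates. Set
\[
\gamma=1+\frac1H,\qquad \eps(x,a)=\frac1{16}\Big(\gap(x,a)+\frac{\gapmin}{H}\Big).
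\]
Note that $\gamma^H\le e$. Errors below $\eps$ will turn out to be free.

\begin{definition}\label{def:adm}
Functions $f_0,\dots,f_m:\X\times\A\to[0,H]$ are \emph{admissible errors} for the episode if
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item $-f_\ell-\gamma\,pD^-_{\ell,h+1}\ \le\ \Qu_{\ell,h}-Q^\star_h\ \le\ \eps+f_\ell+\gamma\,pD^+_{\ell,h+1}$ for all $\ell$ and $h$;
\item $f_\ell\le f_{\lst}$ for all $\ell\le\lst$;
\item $D^-_{\ell,h}=0$ for all $\ell\ge\lst$ and all $h$.
\end{enumerate}
\end{definition}

Condition (a) is a one-step error bound, (b) reflects the nesting of the data, and (c) says that the robust layers are optimistic. Since $\Qu_{\ell,h}$ and $Q^\star_h$ lie in $[0,H]$, it is enough to verify (a) before $\Qu_{\ell,h}$ is truncated and before $f_\ell$ is capped at $H$.

\subsection{Per-episode regret decomposition}

In this subsection the episode, the value of $C$, and admissible errors are fixed, and all expectations refer to the nominal MDP. For nonnegative $g=(g_h(x,a))_h$ and a deterministic Markov policy $\pi$, define
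\[
W^\pi_h[g](x)=\E^\pi\Big[\sum_{t=h}^Hg_t(x_t,a_t)\,\Big|\,x_h=x\Big],\qquad
J_\ell(g)=\E\Big[\sum_{h=1}^H\one\{\ell_h=\ell\}\,g_h(x_h,a_h)\Big].
\]
The second expectation is under the algorithm's randomized policy. We allow $g$ not to depend on $h$ or on $a$, and inside $W$ and $J$ the symbol $\gap$ means $(\gap_h)_h$. The nominal regret of the episode is $\sum_\ell J_\ell(\gap)$.

\begin{proposition}\label{prop:episode}
$\displaystyle\sum_\ell J_\ell(\gap)\lesssim\sum_\ell J_\ell(f_\ell)+CH\,J_{\lst}(f_{\lst})$.
\end{proposition}

The proof rests on three lemmas. The first lets us measure underestimation along any policy.

\begin{lemma}[Underestimation]\label{lem:under}
For every $\ell$, $h$, and $\pi$, we have $D^-_{\ell,h}\le e\,W^\pi_h[\gap+f_\ell]$.
\end{lemma}
\begin{proof}
Let $a=\pi_h(x)$. Since $\Vu_{\ell,h}(x)\ge\Qu_{\ell,h}(x,a)$, the lower bound in (a) gives
\[
V^\star_h(x)-\Vu_{\ell,h}(x)\le\gap_h(x,a)+f_\ell(x,a)+\gamma\,pD^-_{\ell,h+1}(x,a).
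\]
The right side is nonnegative, so it also bounds $D^-_{\ell,h}(x)$. Iterate over $h$.
\end{proof}

\begin{lemma}[Regret of one layer]\label{lem:own}
For every $\ell$ and $h$, we have $W^{\pi_\ell}_h[\gap]\le2e\,W^{\pi_\ell}_h[f_\ell+D^-_\ell]$.
\end{lemma}
\begin{proof}
Drop $\ell$ and $\pi_\ell$ from the notation. For $a=\pi_h(x)$ we have $\Qu_h(x,a)=\Vu_h(x)$, so the upper bound in (a) reads
\[
\gap_h(x,a)+D^+_h(x)\le\eps(x,a)+f(x,a)+D^-_h(x)+\gamma\,pD^+_{h+1}(x,a).
\]
Multiply the inequality for step $t\ge h$ by $\gamma^{t-h}\in[1,e]$, take expectations, and sum. The $D^+$ terms telescope, which gives
\begin{equation}\label{eq:unclipped}
W_h[\gap]\le e\,W_h[\eps+f+D^-]\qquad\text{at every step and state.}
\end{equation}
Now run $\pi$ from $x_h=x$, and let $\tau\ge h$ be the first step with a positive gap, or $H+1$ if there is none. No gap is incurred before $\tau$. Applying \eqref{eq:unclipped} at $(\tau,x_\tau)$ and using the Markov property,
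\[
W_h[\gap](x)\le e\,W_h[f+D^-](x)+e\,\E\sum_{t=\tau}^H\eps(x_t,a_t).
\]
If $\tau\le H$, the gap at step $\tau$ is at least $\gapmin$. Hence $\sum_{t\ge\tau}\eps(x_t,a_t)\le\frac18\sum_{t\ge h}\gap_t(x_t,a_t)$ on every trajectory. The last term above is therefore at most $\frac12W_h[\gap](x)$.
\end{proof}

The last lemma records that all layers start from the same distribution of steps and states. For $u=(u_h(x))_h$, let $\mu(u)=\E\sum_h\one\{\text{a layer is drawn at step }h\}\,u_h(x_h)$.

\begin{lemma}[Redrawing]\label{lem:redraw}
For nonnegative $g=(g_h(x,a))_h$ and $u=(u_h(x))_h$,
\[
J_\ell(g)\le q_\ell\,\mu\big(W^{\pi_\ell}[g]\big)\le e\,J_\ell(g),\qquad\sum_\ell J_\ell(u)\le H\mu(u).
\]
\end{lemma}
\begin{proof}
Assign each step $t$ to the latest step $h\le t$ at which a layer was drawn. This gives
\[
J_\ell(g)=q_\ell\,\E\sum_h\one\{\text{draw at }h\}\sum_{t\ge h}\Big(1-\frac1H\Big)^{t-h}\,\E^{\pi_\ell}[g_t(x_t,a_t)\mid x_h].
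\]
The factor $(1-1/H)^{t-h}$ lies in $[1/e,1]$ because $t-h\le H-1$. For the second claim, a draw occurs at step $h$ with probability at least $1/H$, independently of $x_h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:episode}]
Lemmas~\ref{lem:own} and~\ref{lem:redraw} give
\begin{equation}\label{eq:layer}
J_\ell(\gap)\le2e^2\big(J_\ell(f_\ell)+J_\ell(D^-_\ell)\big).
\end{equation}
Let $u=e\,W^{\pi_{\lst}}[\gap+f_{\lst}]$. Then $D^-_\ell\le u$ for every layer: by Lemma~\ref{lem:under} and (b) if $\ell<\lst$, and by (c) otherwise. By Lemma~\ref{lem:redraw},
\[
\sum_\ell J_\ell(D^-_\ell)\le H\mu(u)\le\frac{e^2H}{q_{\lst}}\,J_{\lst}(\gap+f_{\lst})\lesssim CH\,J_{\lst}(f_{\lst}).
\]
The last step uses \eqref{eq:layer} for layer $\lst$, where $D^-_{\lst}=0$. Now sum \eqref{eq:layer} over $\ell$.
\end{proof}

\subsection{Generic regret guarantee}

We use the following standard martingale Chernoff bound.

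\begin{lemma}\label{lem:conc}
Let $X_i\in[0,1]$ be adapted to a filtration $(\mathcal F_i)$, and let $\bar X_i=\E[X_i\mid\mathcal F_{i-1}]$. For fixed $\lambda\in(0,1]$ and $L>0$, with probability at least $1-2e^{-L}$,
\[
\Big|\sum_{i\le j}(X_i-\bar X_i)\Big|\le\lambda\sum_{i\le j}\bar X_i+\frac L\lambda\qquad\text{for all }j.
\]
\end{lemma}
\begin{proof}
For $s=\pm\lambda$ we have $e^{sX_i}\le1+(s+s^2)X_i$. So $\exp\sum_{i\le j}\big(sX_i-(s+s^2)\bar X_i\big)$ is a nonnegative supermartingale starting at $1$. It ever exceeds $e^L$ with probability at most $e^{-L}$.
\end{proof}

In both settings $L\ge\ln(16T/\delta)$, so one application per layer fails with total probability at most $\delta/8$. Call a transition \emph{corrupted} if its episode is corrupted.

\begin{lemma}[Subsampling]\label{lem:sub}
With probability at least $1-\delta/8$, every $\data_\ell$ with $\ell\ge\lst$ contains at most $2HL$ corrupted transitions at all times.
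\end{lemma}
\begin{proof}
Fix any $\ell$, and let $HX_k$ be the number of corrupted transitions that episode $k$ adds to $\data_\ell$. Condition on the past and on the adversary's choice for episode $k$, which precedes the learner's coins. Then $\bar X_k=2^{-\ell}\one\{k\text{ is corrupted}\}$. Lemma~\ref{lem:conc} with $\lambda=1$ gives $\sum_kX_k\le2^{1-\ell}C+L$. This is at most $2L$ when $\ell\ge\lst$.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $f_{k,\ell}:\X\times\A\to[0,H]$ be determined before episode $k$. Let $F_\ell$ be the sum of $f_{k,\ell}(x_{k,h},a_{k,h})$ over all steps $(k,h)$ played by layer $\ell$. With probability at least $1-\delta/8$, if these functions are admissible errors in every episode, then
\[
\Reg\lesssim(CH+\ln T)\Big(H^2L+\max_\ell F_\ell\Big).
\]
\end{theorem}
\begin{proof}
Let $H^2X_k$ be the contribution of episode $k$ to $F_\ell$. If $k$ is not corrupted, then $H^2\bar X_k=J_{k,\ell}(f_{k,\ell})$, where $J_{k,\ell}$ is $J_\ell$ for episode $k$. Lemma~\ref{lem:conc} with $\lambda=1/2$ gives, for every $\ell$,
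\begin{equation}\label{eq:realized}
\sum_{k\text{ not corrupted}}J_{k,\ell}(f_{k,\ell})\le2F_\ell+4H^2L.
\end{equation}
Sum Proposition~\ref{prop:episode} over these episodes. The corrupted episodes add at most $CH$.
\end{proof}

\section{Instantiation to tabular MDPs}\label{sec:tab}

\xhdr{Estimates and bonuses.}
Let $n=n(x,a)$ be the number of transitions from $(x,a)$ in the data set. Let $\widehat r(x,a)$ be their mean reward and $\ph(\cdot\mid x,a)$ their empirical next-state distribution. If there are none, set $n=1$, $\widehat r=0$, and $\ph=0$. The algorithm uses
\[
\Bh V=\widehat r+\ph V,\qquad b=2H\sqrt{L/n}+2H^2L/n.
\]
The next two lemmas hold for any data set that is updated after each episode, and whose new members are selected by coins tossed at the start of that episode.

\begin{lemma}[Estimation]\label{lem:est}
With probability at least $1-\delta/(4T)$, the following hold in every episode, for all $(x,a,h)$ and all $U:\X\to[0,H]$. Here $c$ is the current number of corrupted transitions in the data set.
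\begin{align}
|\Bh V^\star_{h+1}-Q^\star_h|&\le2H\sqrt{L/n}+Hc/n,\label{eq:first}\\
\ph\,U&\le\gamma\,pU+(2Hc+SH^2L)/n.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
Fix $(x,a)$. We apply Lemma~\ref{lem:conc} to the sequence of all steps, with $X_i=0$ unless step $i$ yields a transition $(x,a,R_i,x'_i)$ that enters the data set.

Inequality \eqref{eq:first} is trivial when $n\le L$. Otherwise take $X_i=(R_i+V^\star_{h+1}(x'_i))/H$ and $\lambda=\sqrt{L/n}$, with a union bound over $h$ and the value of $n$. Of the $n$ conditional means, all lie in $[0,1]$ and all but at most $c$ equal $Q^\star_h(x,a)/H$. Hence $|\sum_iX_i-nQ^\star_h(x,a)/H|\le2\sqrt{nL}+c$.

For \eqref{eq:second}, take $X_i=\one\{x'_i=y\}$ and $\lambda=1/H$ for each state $y$. This gives
\[
n\,\ph(y\mid x,a)\le\gamma\big(n\,p(y\mid x,a)+\nu(y)\big)+HL,
\]
where $\nu$ is the sum of the next-state laws of the corrupted transitions and has mass at most $c$. Multiply by $U(y)/n$ and sum over $y$.

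We used Lemma~\ref{lem:conc} at most $SA(HT+S)\le2S^2AT^2$ times, which gives the stated probability.
\end{proof}

\xhdr{Summing the errors.}
Our error functions have the form
\[
\psi_{\alpha,\kappa}=\min\big\{H,\ (\alpha/\sqrt n-\eps)_++\kappa/n\big\}.
\]

\begin{lemma}[Counting]\label{lem:count}
Take any set of steps whose transitions all enter the data set. The sum of $\psi_{\alpha,\kappa}(x_{k,h},a_{k,h})$ over these steps, with counts taken at the start of episode $k$, is at most
\[
\min\big\{2\alpha\sqrt{SAT},\ 16\alpha^2G/H\big\}+SA\big(H^2+\kappa\ln(eT)\big).
\]
\end{lemma}
\begin{proof}
Suppose that $N$ of the steps visit $(x,a)$. The first $H$ of them contribute at most $H^2$. At the $j$-th, the count is at least $j-H$. So the remaining ones contribute at most
\[
\int_0^N\Big(\frac\alpha{\sqrt s}-\eps(x,a)\Big)_+ds+\kappa\ln(eT)\le\min\Big\{2\alpha\sqrt N,\ \frac{\alpha^2}{\eps(x,a)}\Big\}+\kappa\ln(eT).
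\]
Sum over $(x,a)$, using $\sum\sqrt N\le\sqrt{SAT}$ and $\sum1/\eps(x,a)\le16G/H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tab}]
With probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:sub}, Theorem~\ref{thm:generic}, and Lemma~\ref{lem:est} for every $\data_\ell$ hold together. Here we apply Theorem~\ref{thm:generic} to $f_{k,\ell}=\psi_{\alpha,\kappa_k}$, computed from the counts of $\data_\ell$, with
\[
\alpha=4H\sqrt L,\qquad\kappa_k=3H^2(C_k+SL).
\]
We check Definition~\ref{def:adm}. Before truncation, $\Qu_{\ell,h}-Q^\star_h$ equals
\begin{equation}\label{eq:split}
\big(\Bh V^\star_{h+1}-Q^\star_h+b\big)+\ph\,\big(\Vu_{\ell,h+1}-V^\star_{h+1}\big).
\end{equation}
By \eqref{eq:first}, the first term lies between $(2H^2L-Hc)/n$ and $\alpha/\sqrt n+(2H^2L+Hc)/n$. The second lies between $-\ph D^-_{\ell,h+1}$ and $\ph D^+_{\ell,h+1}$, and \eqref{eq:second} applies to both. Since $c\le HC_k$, we have $3Hc+(S+2)H^2L\le\kappa_k$, and (a) follows. Condition (b) holds because lower layers have larger counts. For $\ell\ge\lst$ we have $c\le2HL$, so the first term of \eqref{eq:split} is nonnegative, and (c) follows by backward induction on $h$.

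Finally, $\kappa_k\le3H^2(C+SL)$, and every step played by layer $\ell$ enters $\data_\ell$. Lemma~\ref{lem:count} gives $H^2L+F_\ell\lesssim\Gamma$ for every $\ell$, and Theorem~\ref{thm:generic} completes the proof.
\end{proof}

\section{Instantiation to linear MDPs}\label{sec:lin}

\xhdr{Model.}
The learner knows features $\phi(x,a)\in\R^d$ with $\|\phi\|_2\le1$. The nominal MDP has $r=\phi^\top\theta$ and $p(y\mid x,a)=\phi(x,a)^\top\omega(y)$, where $\|\theta\|_2\le\sqrt d$, and $\|\sum_yv(y)\omega(y)\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$. We use only the following consequence: for each $V:\X\to[0,H]$, we have $BV=\phi^\top\theta_V$ with $\|\theta_V\|_2\le2H\sqrt d$. Corrupted MDPs need not be linear.

\xhdr{Estimates and bonuses.}
For a data set $\{(x_i,a_i,R_i,x'_i)\}$, let $\phi_i=\phi(x_i,a_i)$ and $\Lambda=I+\sum_i\phi_i\phi_i^\top$. Write $\|v\|^2_{\Lambda^{-1}}=v^\top\Lambda^{-1}v$. With a large absolute constant $c_0$, the algorithm uses
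\[
\Bh V=\phi^\top\Lambda^{-1}\sum_i\phi_i\big(R_i+V(x'_i)\big),\qquad b=\beta\|\phi\|_{\Lambda^{-1}},\qquad\beta=c_0H(d+\sqrt H)\sqrt L.
\]
As in \cite{JYWJ20}, value functions are evaluated only at observed states, so the running time does not depend on $|\X|$.

\xhdr{Concentration.}
We use the self-normalized inequality of \cite[Theorem 1]{AYPS11}. Suppose that the $\phi_i$ are predictable, and that the $\eta_i$ are adapted, conditionally centered, and conditionally $\sigma$-sub-Gaussian. Then with probability at least $1-\delta'$, at all times,
\begin{equation}\label{eq:selfnorm}
\Big\|\sum_i\phi_i\eta_i\Big\|_{\Lambda^{-1}}^2\le\sigma^2\big(\ln\det\Lambda+2\ln(1/\delta')\big).
\end{equation}
Note that $\ln\det\Lambda\le d\ln(1+T)$. The next lemma is the estimate of \cite{JYWJ20}, with a corruption term like that of \cite{WDZ22}.

\begin{lemma}\label{lem:linest}
With probability at least $1-\delta/2$, in every episode and for all $\ell$ and $h$,
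\[
|(\Bh-B)\Vu_{\ell,h+1}|\le\big(\beta/2+2H\sqrt c\big)\|\phi\|_{\Lambda^{-1}},
\]
where $\Bh$ and $\Lambda$ come from $\data_\ell$, and $c$ counts its corrupted transitions.
\end{lemma}
\begin{proof}
If $\Phi$ has rows $\phi_i^\top$, then $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$. Hence, for every real vector $z$,
\begin{equation}\label{eq:proj}
\Big\|\sum_i\phi_iz_i\Big\|_{\Lambda^{-1}}\le\|z\|_2.
\end{equation}
By \eqref{eq:proj} and $\Lambda\succeq I$, every $\Vu_{\ell,h+1}$ lies in the class $\mathcal V$ of functions
\[
x\mapsto\max_a\big[w^\top\phi(x,a)+\beta\|M\phi(x,a)\|_2\big]_0^H,\qquad\|w\|_2\le2H\sqrt T,\quad\|M\|_F\le\sqrt d.
\]
Covering the two balls gives an $H/\sqrt T$-net of $\mathcal V$ in the supremum norm, of size at most $(1+8T)^d(1+4\beta\sqrt{dT}/H)^{d^2}$. The logarithm of this size is $\lesssim d^2(L+\ln c_0)$.

For each fixed $V\in\mathcal V$, write $R_i+V(x'_i)=\phi_i^\top\theta_V+\zeta_i+\eta_i$, where $\eta_i$ is the deviation from the conditional mean. Then $\eta_i$ is $H$-sub-Gaussian, $|\zeta_i|\le2H$, and $\zeta_i=0$ unless transition $i$ is corrupted. Moreover,
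\[
(\Bh-B)V=\phi^\top\Lambda^{-1}\Big(\sum_i\phi_i\eta_i-\theta_V+\sum_i\phi_i\zeta_i\Big).
\]
We bound the $\Lambda^{-1}$-norm of the bracket. Apply \eqref{eq:selfnorm} to every layer and every point of the net. Passing from the net to all of $\mathcal V$ changes each $\eta_i$ by at most $2H/\sqrt T$, which costs $2H$ by \eqref{eq:proj}. So the first two terms have norm $\lesssim Hd\sqrt{L+\ln c_0}$ uniformly over $\mathcal V$. This is at most $\beta/2$ for large $c_0$. The third has norm at most $2H\sqrt c$ by \eqref{eq:proj}. Cauchy--Schwarz finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $\Lambda_{k,\ell}$ be the matrix of $\data_\ell$ at the start of episode $k$, and set
\[
f_{k,\ell}=\min\Big\{H,\ 2\big(\beta+H\sqrt{HC_k}\big)\|\phi\|_{\Lambda_{k,\ell}^{-1}}\Big\}.
\]
Work on the events of Lemma~\ref{lem:sub}, Theorem~\ref{thm:generic}, and Lemma~\ref{lem:linest}. Before truncation, $\Qu_{\ell,h}-Q^\star_h$ equals
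\[
\big((\Bh-B)\Vu_{\ell,h+1}+b\big)+p\big(\Vu_{\ell,h+1}-V^\star_{h+1}\big).
\]
Lemma~\ref{lem:linest} gives (a). Condition (b) holds because $\Lambda_{k,\ell}\succeq\Lambda_{k,\lst}$ for $\ell\le\lst$. For $\ell\ge\lst$ and $c_0\ge6$ we have $2H\sqrt c\le2H\sqrt{2HL}\le\beta/2$. The first term is then nonnegative, and (c) follows by backward induction.

To bound $F_\ell$, let $z_k\in[0,1]$ be the largest value of $\|\phi\|^2_{\Lambda_{k,\ell}^{-1}}$ over the steps that layer $\ell$ plays in episode $k$, or $0$ if there are none. Then $\det\Lambda_{k+1,\ell}\ge(1+z_k)\det\Lambda_{k,\ell}$, so $\sum_kz_k\le2d\ln(1+T)$. By Cauchy--Schwarz,
\[
F_\ell\le2\big(\beta+H\sqrt{HC}\big)\,H\sqrt{2Kd\ln(1+T)}\lesssim H^2\big(dL+\sqrt{C\ln T}\big)\sqrt{dT}.
\]
Theorem~\ref{thm:generic} completes the proof.
\end{proof}

\section{Conclusions}

The guarantees of \cite{LSSS25} need no action elimination. A misled optimistic learner recovers if it receives the samples of a robust one that starts from the same states. Our argument still multiplies the gap complexity by $C$, because the robust layer runs for only about a $1/C$ fraction of the time. It does not settle the question in \cite{WDZ22} of whether $\min\{G,\sqrt T\}+C$ is achievable when $C$ is unknown.

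\begin{thebibliography}{DMMZ21}

\bibitem[AL17]{AL17}
M.~Abeille and A.~Lazaric. Linear Thompson sampling revisited. In \emph{AISTATS}, 2017.

\bibitem[AOM17]{AOM17}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

\bibitem[AYPS11]{AYPS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[BKS20]{BKS20}
I.~Bogunovic, A.~Krause, and J.~Scarlett. Corruption-tolerant Gaussian process bandit optimization. In \emph{AISTATS}, 2020.

\bibitem[CDJ21]{CDJ21}
Y.~Chen, S.~S. Du, and K.~Jamieson. Improved corruption robust algorithms for episodic reinforcement learning. In \emph{ICML}, 2021.

\bibitem[DMMZ21]{DMMZ21}
C.~Dann, T.~V. Marinov, M.~Mohri, and J.~Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In \emph{NeurIPS}, 2021.

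\bibitem[GMSS23]{GMSS23}
N.~Golrezaei, V.~Manshadi, J.~Schneider, and S.~Sekar. Learning product rankings robust to fake users. \emph{Operations Research}, 71(4):1171--1196, 2023.

\bibitem[JLR{$^{+}$}23]{JLR23}
T.~Jin, J.~Liu, C.~Rouyer, W.~Chang, C.-Y. Wei, and H.~Luo. No-regret online reinforcement learning with adversarial losses and transitions. In \emph{NeurIPS}, 2023.

\bibitem[JYWJ20]{JYWJ20}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.

\bibitem[KLPS23]{KLPS23}
A.~Krishnamurthy, T.~Lykouris, C.~Podimata, and R.~E. Schapire. Contextual search in the presence of adversarial corruptions. \emph{Operations Research}, 71(4):1120--1135, 2023.

\bibitem[LMPL18]{LMPL18}
T.~Lykouris, V.~Mirrokni, and R.~Paes Leme. Stochastic bandits robust to adversarial corruptions. In \emph{STOC}, 2018.

\bibitem[LSSS25]{LSSS25}
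T.~Lykouris, M.~Simchowitz, A.~Slivkins, and W.~Sun. Corruption-robust exploration in episodic reinforcement learning. \emph{Mathematics of Operations Research}, 50(2), 2025. arXiv:1911.08689; section numbers refer to the October 2023 version.

\bibitem[LTY26]{LTY26}
M.~Li, T.~Tsuchiya, and K.~Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026.

\bibitem[SJ19]{SJ19}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}, 2019.

\bibitem[WDZ22]{WDZ22}
C.-Y. Wei, C.~Dann, and J.~Zimmert. A model selection approach for corruption robust reinforcement learning. In \emph{ALT}, 2022.

\end{thebibliography}

\appendix

\section{The tabular guarantee for the original algorithm}\label{app:orig}

\xhdr{The algorithm.}
\superv{} \cite{LSSS25} has layers $1,\dots,\lceil\log_2T\rceil$. In each episode $\ell_0=1$. The layer $\ell_h$ equals $j>\ell_{h-1}$ with probability $2^{\ell_{h-1}-j}/(2jH)$, and otherwise equals $\ell_{h-1}$. Layer $\ell$ uses two data sets: the \emph{global} set of all past episodes, and the \emph{subsampled} set of past episodes with $\ell_H=\ell$. With $L_\ell=\ln(16\ell^2/\delta)$, their bonuses are the following, capped at $H$:
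\[
2H\sqrt{\frac{2\ln(64SAHT^2/\delta)}n}+\frac{2^\ell H^2}n,\qquad
2H\sqrt{\frac{2\ln(64SAHT^3/\delta)}n}+\frac{2H^2L_\ell}n.
\]
Within a layer, $\Qu_h$ is the minimum of $H$ and the two values of $\Bh\Vu_{h+1}+b$. Likewise, $\Ql_h$ is the maximum of $0$ and the two values of $\Bh\Vl_{h+1}-b$. The functions $\Vu_h$ and $\Vl_h$ are their maxima over the layer's \emph{active} actions at $(h,x)$, and the layer's policy attains $\Vu_h$. All actions are active in the top layer. The active actions with $\Qu_h(x,a)\ge\Vl_h(x)$ stay active in the layer below.\footnote{The proof shows that this set is nonempty for every robust layer. Should it become empty further down, any choice from the last nonempty set will do.}

\begin{theorem}
With probability at least $1-\delta$, \superv{} satisfies $\Reg\lesssim CH^2\ln(T)\,\Gamma$, with $\Gamma$ as in Theorem~\ref{thm:tab}. In particular, it satisfies the bound \eqref{eq:target}.
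\end{theorem}

\begin{proof}
Now let $\lst=\max\{1,\lceil\log_2C\rceil\}$. The schedule leaves a layer with probability at most $1/(4H)$ per step, so it keeps its current layer to the end with probability at least $3/4$. By induction, it ever enters a given layer $\ell\ge2$ with probability at most $\sum_{j<\ell}2^{1-j}2^{j-\ell}/(2\ell)\le2^{-\ell}$.

\xhdr{Confidence bounds.}
Apply Lemma~\ref{lem:conc} as in Lemma~\ref{lem:sub}, with $L_\ell$ in place of $L$. Except with probability $\delta/4$, the subsampled set of each $\ell\ge\lst$ holds at most $2L_\ell$ corrupted episodes. (If $\ell=\lst=1$, use $C\le2$.) The global set holds at most $C\le2^\ell$. Except with probability $\delta/4$, Lemma~\ref{lem:est} holds for all data sets. Since $L\le2\ln(64SAHT^2/\delta)$, both bonuses of each $\ell\ge\lst$ then dominate $|\Bh V^\star_{h+1}-Q^\star_h|$.

If all optimal actions are active in such a layer, backward induction gives $\Ql_h\le Q^\star_h\le\Qu_h$ and $\Vl_h\le V^\star_h\le\Vu_h$. The optimal actions then stay active in the layer below. So these inequalities hold for all $\ell\ge\lst$.

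Fix such a layer and either of its data sets, and let $\Delta_h=\Vu_h-\Vl_h$. We have $\Qu_h-Q^\star_h\le2b+\ph D^+_{h+1}$ and $\Qu_h-\Ql_h\le2b+\ph\Delta_{h+1}$. By \eqref{eq:second},
\begin{equation}\label{eq:width}
\Qu_h-Q^\star_h\le\eps+f+\gamma\,pD^+_{h+1},\qquad\Qu_h-\Ql_h\le\eps+f+\gamma\,p\Delta_{h+1}.
\end{equation}
Here $f=\psi_{\alpha,\kappa}$ for deterministic parameters with $\alpha\lesssim H\sqrt L$, where $\kappa\lesssim H^2(2^\ell+SL)$ for the global set and $\kappa\lesssim H^2SL$ for the subsampled set. The proof of Lemma~\ref{lem:own} uses only the first inequality in \eqref{eq:width} and $\Vu_h(x)=\Qu_h(x,\pi_h(x))$. Since $D^-=0$, it gives
\begin{equation}\label{eq:robust}
W^{\pi_\ell}_h[\gap]\le2e\,W^{\pi_\ell}_h[f].
\end{equation}

\xhdr{Layers above $\lst$.}
Take $f$ from the subsampled set of $\ell>\lst$. Apply \eqref{eq:robust} at the step and state where the layer is entered. It is kept to the end with probability at least $3/4$, so
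\begin{equation}\label{eq:high}
J_\ell(\gap)\lesssim\E\Big[\one\{\ell_H=\ell\}\sum_hf(x_h,a_h)\Big].
\end{equation}

\xhdr{Layers up to $\lst$.}
Let all estimates refer to layer $\lst$, take $f$ from its global set, and write $W=W^{\pi_{\lst}}$. Since $\Delta_h(x)\le(\Qu_h-\Ql_h)(x,\pi_{\lst,h}(x))$, iterating \eqref{eq:width} gives $\Delta_h\le\gamma^{H-h}W_h[\eps+f]$. An action $a$ played by a layer $\ell\le\lst$ has $\Qu_h(x,a)\ge\Vl_h(x)$. Therefore
\begin{align*}
\gap_h(x,a)&\le\Delta_h(x)+(\Qu_h-\Ql_h)(x,a)\\
&\le(\eps+f)(x,a)+e\,W_h[\eps+f](x)+e\,pW_{h+1}[\eps+f](x,a).
\end{align*}
By \eqref{eq:robust}, $W[\eps]\le(W[\gap]+\gapmin)/16\le W[f]+\gapmin/16$. If $\gap_h(x,a)>0$, then $\eps(x,a)+2e\,\gapmin/16\le\frac12\gap_h(x,a)$. So in all cases
\[
\gap_h(x,a)\lesssim f(x,a)+W_h[f](x)+pW_{h+1}[f](x,a).
\]
The schedule is nondecreasing. Given $x_h$ and $\ell_{h-1}\le\lst$, it has $\ell_h=\dots=\ell_H=\lst$ with probability at least $\frac34\,2^{-\lst}/(\lst H)\gtrsim1/(CH\ln T)$. Hence
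\begin{equation}\label{eq:low}
\begin{split}
\sum_{\ell\le\lst}J_\ell(\gap)&\lesssim\E\sum_hf(x_h,a_h)+\sum_h\E\big[\one\{\ell_{h-1}\le\lst\}\,W_h[f](x_h)\big]\\
&\lesssim CH^2\ln T\cdot\E\sum_hf(x_h,a_h).
\end{split}
\end{equation}

\xhdr{Summing over episodes.}
As in \eqref{eq:realized}, pass from the expectations in \eqref{eq:high} and \eqref{eq:low} to realized sums. Doing this for both error functions of every layer fails with probability at most $\delta/4$. Each realized sum runs over steps that enter the corresponding data set, and $2^{\lst}\le2C$. By Lemma~\ref{lem:count}, each sum that we use is $\lesssim\Gamma$. Adding the layers, and $CH$ for the corrupted episodes, proves the theorem.
\end{proof}

\end{document}
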